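# A short convergence proof for the linesearch algorithm with memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the global convergence theorem of Gould, Lucidi, Roma and Toint (1998) for their non-monotone linesearch algorithm with memory. The assumptions are theirs: a twice continuously differentiable objective, iterates that stay in a compact set, and a Hessian modification that is uniformly positive definite and of controlled norm. The gradients then tend to zero along every infinite sequence of iterates. The usual induction for non-monotone linesearches is replaced by a single passage to the limit in a block of consecutive iterates. We also show that the linesearch is always finite if the safeguard constant $\nu$ is at least the Armijo constant $\gamma$, and that this restriction, omitted in the original paper, cannot be dropped.

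**Keywords:** unconstrained optimization, non-monotone linesearch, memory, global convergence

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbf R^n} f(x),$$

where $f$ has continuous second derivatives. Gould, Lucidi, Roma and Toint (1998) proposed a Newton-like method whose quadratic model averages the current Taylor model with earlier ones. The resulting direction may point uphill for $f$, so they use the linesearch of Grippo, Lampariello and Lucidi (1986), which compares a trial value with the largest of several recent values. Their main result, Theorem 3.6, states that all limit points are first-order critical, provided that the iterates stay in a compact set and the modified Hessians are suitably bounded.

The difficulty is to show that the steps tend to zero. The original proof follows Grippo et al. (1986). It tracks the indices at which the recent maxima occur, proves two families of limits by simultaneous induction backwards from these indices, and transfers the limits to the whole sequence. Criticality is then obtained through three nested subsequences. The induction is still in use: see Liu, Mordukhovich and Shen (2026, Lemma 3.7) and Jia and Wang (2027, Proposition 4.1).

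Other arguments are available when gradients are exact. Dai (2002) combines a lower bound on the steplengths with a bound on the growth of the gradient. Jia and Wang (2027, Proposition 5.1) bound each step by the decrease of the recent maximum, using the fact that a proximal gradient step raises the objective by at most a multiple of its squared length. Neither argument carries over as it stands. With memory, the gradient error enters both the lower bound on the steplength and the possible increase of $f$.

Our proof takes a limit of a whole block of consecutive iterates. The limiting block must contain a point at the limiting level of the recent maxima, and any step that arrives at this level has length zero. It then suffices to look at the first such point. No maximizing indices are tracked, there is no backward induction, and convergence of $\{f(x_k)\}$ is not needed. A one-step recursion for the gradient error and one inequality from the linesearch complete the proof, without further subsequences.

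The ingredients have precedents. That a step ending near the limiting level must be short is the observation behind the proof of Grippo et al. (1986). Liu et al. (2026, Lemma 3.8) use its exact form in the special case where that level is reached after finitely many iterations. Taking limits of trajectory segments is familiar from invariance principles for delay equations (see Haddock and Terjéki, 1983). The mean-value argument for a rejected steplength is standard, and appears in Gould et al. (1998). Our contribution is the block argument of Lemma 3.3, which we have not seen used for non-monotone linesearches, and the short proof built on it.

Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 shows why the restriction $\nu\ge\gamma$ is needed for the linesearch to be finite, and Section 5 concludes.

## 2 The algorithm with memory

We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2 f(x_k)$ and $s_k=x_{k+1}-x_k$, and use the Euclidean inner product and norm. If $m_k$ is the second-order Taylor model of $f$ at $x_k$, the model with memory is defined by $m_0^{\rm M}=m_0$ and $m_k^{\rm M}=(1-\mu_k)m_k+\mu_k m_{k-1}^{\rm M}$, where

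$$0\le\mu_k\le\min[\bar\mu,\eta\|s_{k-1}\|^\tau]. \tag{2.1}$$

Its gradient and Hessian at $x_k$ are therefore given by $g_0^{\rm M}=g_0$, $H_0^{\rm M}=H_0$ and

$$g_k^{\rm M}=(1-\mu_k)g_k+\mu_k\left(g_{k-1}^{\rm M}+H_{k-1}^{\rm M}s_{k-1}\right), \tag{2.2}$$

$$H_k^{\rm M}=(1-\mu_k)H_k+\mu_kH_{k-1}^{\rm M}. \tag{2.3}$$

The search direction $d_k$ solves

$$B_kd_k=-g_k^{\rm M}, \tag{2.4}$$

where $B_k$ is $H_k^{\rm M}$, or a symmetric modification of it, and has no eigenvalue below $\epsilon$.

The linesearch uses a reference value $f_k^{\rm M}$ such that

$$f(x_k)\le f_k^{\rm M}\le F_k\stackrel{\rm def}{=}\max_{0\le i\le M}f(x_{k-i}), \tag{2.5}$$

with the convention that $x_j=x_0$ for $j<0$. This includes the original rule, which takes the maximum over $0\le i\le p(k)$ for certain integers $p(k)\le M$. A steplength $\alpha$ is acceptable if

$$f(x_k+\alpha d_k)\le f_k^{\rm M}+\gamma\alpha\langle g_k^{\rm M},d_k\rangle. \tag{2.6}$$

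When $f_k^{\rm M}=f(x_k)$, a safeguard requires that

$$\langle g_k,d_k\rangle<\nu\langle g_k^{\rm M},d_k\rangle\quad\text{or}\quad g_k^{\rm M}=g_k. \tag{2.7}$$

The second alternative is the fallback offered by Gould et al. (1998). It can always be arranged, either by taking $\mu_k=0$ or by resetting $g_k^{\rm M}$ to $g_k$.

**Algorithm with memory**

**Step 0:** Choose $x_0$, an integer $M\ge0$, and constants $\bar\mu\in[0,1)$, $\beta,\epsilon\in(0,1)$, $\gamma\in(0,\frac12)$, $\nu\in(0,1]$ and $\eta,\tau>0$. Set $k=0$.

**Step 1:** The algorithm may stop if $g_k=0$. If it continues, select $f_k^{\rm M}$ satisfying (2.5) and, for $k\ge1$, $\mu_k$ satisfying (2.1). Form $g_k^{\rm M}$ and $H_k^{\rm M}$.

**Step 2:** Obtain $d_k$ from (2.4), enforcing (2.7) if $f_k^{\rm M}=f(x_k)$.

**Step 3:** Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\ldots$ that satisfies (2.6).

**Step 4:** Put $x_{k+1}=x_k+\alpha_kd_k$, and return to Step 1 with $k+1$ in place of $k$.

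**End of algorithm**

## 3 Convergence theory

We first establish what is needed about the model, and then turn to the linesearch. The assumptions are those of Theorem 3.6 in Gould et al. (1998).

**AS1:** All iterates lie in a compact set $\Omega$.

**AS2:** $\|B_k\|\le(2+\epsilon)\|H_k^{\rm M}\|$ for all $k$.

### 3.1 The memory model

Let $e_k=g_k^{\rm M}-g_k$ denote the error in the gradient.

**Lemma 3.1** *Suppose that AS1 and AS2 hold. Then there is a constant $\kappa$ such that, for all $k$,*

$$\langle g_k^{\rm M},d_k\rangle\le-\epsilon\|d_k\|^2\quad\text{and}\quad\|g_k^{\rm M}\|\le\kappa\|d_k\|. \tag{3.1}$$

*Moreover,*

$$s_k\to0\quad\text{implies}\quad e_k\to0. \tag{3.2}$$

**Proof.** Let $\kappa_H=\max_{x\in\Omega}\|\nabla^2f(x)\|$. Since (2.3) is a convex combination, $\|H_k^{\rm M}\|\le\kappa_H$ for all $k$. Thus (2.4) and AS2 give (3.1) with $\kappa=(2+\epsilon)\kappa_H$.

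By (2.2), $e_{k+1}=\mu_{k+1}(e_k+H_k^{\rm M}s_k+g_k-g_{k+1})$, unless a reset makes it zero. In both cases,

$$\|e_{k+1}\|\le\bar\mu\|e_k\|+\kappa_H\|s_k\|+\|g_{k+1}-g_k\|.$$

If $s_k\to0$, the last two terms tend to zero, because $\nabla f$ is uniformly continuous on $\Omega$. As $\bar\mu<1$, the sequence $\{e_k\}$ is then bounded and $\limsup\|e_k\|\le\bar\mu\limsup\|e_k\|$. Hence $e_k\to0$. □

### 3.2 Global convergence

We begin by checking that an iteration can be completed.

**Lemma 3.2** *If $\nu\ge\gamma$, then Step 3 finds a steplength after finitely many trials.*

**Proof.** If $d_k=0$, the unit steplength is accepted. If $f_k^{\rm M}>f(x_k)$, then (2.6) holds for small $\alpha$ by continuity. In the remaining case, $\langle g_k^{\rm M},d_k\rangle<0$ by (2.4), so either alternative in (2.7) gives $\langle g_k,d_k\rangle<\gamma\langle g_k^{\rm M},d_k\rangle$. Since $f(x_k+\alpha d_k)=f_k^{\rm M}+\alpha\langle g_k,d_k\rangle+o(\alpha)$, (2.6) again holds for small $\alpha>0$. □

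The next lemma is the heart of the proof. It uses only the continuity of $f$.

**Lemma 3.3** *Let $\{x_k\}$ be an infinite sequence in a compact set $\Omega$, and let $F_k$ be defined as in (2.5). If, for some $c>0$ and all $k$,*

$$f(x_{k+1})+c\|x_{k+1}-x_k\|^2\le F_k, \tag{3.3}$$

*then $x_{k+1}-x_k\to0$.*

**Proof.** We have $F_{k+1}\le\max[F_k,f(x_{k+1})]=F_k$, and $f$ is bounded on $\Omega$, so $F_k$ has a finite limit $F_*$. Let $(y_0,\ldots,y_{M+1})$ be any limit point of the blocks $(x_k,\ldots,x_{k+M+1})$. Passing to the limit in (3.3) at the indices $k,\ldots,k+M$, and in the definition of $F_{k+M+1}$, gives

$$f(y_i)+c\|y_i-y_{i-1}\|^2\le F_*\quad(1\le i\le M+1),\qquad\max_{1\le i\le M+1}f(y_i)=F_*.$$

Take the smallest $i\ge1$ with $f(y_i)=F_*$. The inequality forces $y_{i-1}=y_i$, so $f(y_{i-1})=F_*$ as well, and minimality gives $i=1$. Thus $y_0=y_1$ for every limit point of the blocks. Since the blocks lie in the compact set $\Omega^{M+2}$, it follows that $x_{k+1}-x_k\to0$. □

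We can now prove the main result.

**Theorem 3.4** *Suppose that AS1 and AS2 hold. For any $\nu\in(0,1]$, every infinite sequence generated by the algorithm satisfies*

$$\lim_{k\to\infty}\|g_k\|=0,$$

*so that $\nabla f(x^*)=0$ at each of its limit points $x^*$. If $\nu\ge\gamma$, the algorithm either generates such a sequence or stops at a point where $\nabla f$ vanishes.*

**Proof.** The last assertion follows from Lemma 3.2, so consider an infinite sequence. From (2.5), (2.6), (3.1) and $\alpha_k\le1$,

$$f(x_{k+1})\le F_k-\gamma\epsilon\alpha_k\|d_k\|^2\le F_k-\gamma\epsilon\|s_k\|^2.$$

Hence $s_k\to0$ by Lemma 3.3, and $e_k\to0$ by (3.2).

If $\alpha_k=1$, then $d_k=s_k$, and we put $u_k=x_k$. If $\alpha_k<1$, the steplength $\alpha_k/\beta$ violates (2.6). Since $f_k^{\rm M}\ge f(x_k)$, the mean-value theorem then provides $u_k\in[x_k,x_k+s_k/\beta]$ with $\langle\nabla f(u_k),d_k\rangle>\gamma\langle g_k^{\rm M},d_k\rangle$, whence

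$$(1-\gamma)\epsilon\|d_k\|^2\le-(1-\gamma)\langle g_k^{\rm M},d_k\rangle<\langle\nabla f(u_k)-g_k^{\rm M},d_k\rangle.$$

In both cases, therefore,

$$\|d_k\|\le\|s_k\|+\frac{\|\nabla f(u_k)-g_k\|+\|e_k\|}{(1-\gamma)\epsilon}.$$

The right-hand side tends to zero, because $\|u_k-x_k\|\le\|s_k\|/\beta$ and $\nabla f$ is uniformly continuous on bounded sets. By (3.1), $\|g_k\|\le\kappa\|d_k\|+\|e_k\|\to0$. □

We close this section with two comments on the scope of the proof.

The first is that the convergence argument uses the model only through (3.1) and (3.2), and the constants in (3.1) may be arbitrary positive numbers. Gould et al. (1998) point out that their theorem holds for any approximate gradients and directions satisfying (3.2) and

$$\langle g_k^{\rm M},d_k\rangle\le-\kappa_1\|g_k^{\rm M}\|^2,\qquad\|d_k\|\le\kappa_2\|g_k^{\rm M}\|,$$

with $\kappa_1,\kappa_2>0$. This is how they cover truncated conjugate-gradient directions. These two inequalities imply (3.1) with $\kappa_1/\kappa_2^2$ in place of $\epsilon$ and, by the Cauchy-Schwarz inequality, $\kappa=1/\kappa_1$. Our proof thus applies unchanged at that level of generality.

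The second is that we have used only the bound $\mu_k\le\bar\mu$ from (2.1), and not the coupling of $\mu_k$ to the previous step. The coupling is useful for the variant in which $B_k$ overwrites $H_k^{\rm M}$ in the memory. There, $s_k\to0$ follows as before, since this needs only the lower bound on the eigenvalues of $B_k$. Then $\mu_k\to0$ by (2.1), and the inequality $\|B_{k+1}\|\le(2+\epsilon)(\kappa_H+\mu_{k+1}\|B_k\|)$ shows that $\{B_k\}$ is bounded. The proof of Lemma 3.1 now applies with this bound, and Theorem 3.4 holds for the variant too.

## 4 An example

Gould et al. (1998) allow any $\nu\in(0,1]$, but the last step in the proof of their Theorem 3.5, on the finiteness of the linesearch, needs $\nu\ge\gamma$. Their experiments, with $\nu=0.9$ and $\gamma=10^{-3}$, satisfy this condition. We show that it cannot be omitted.

Given $0<\nu<\gamma<\frac12$, choose $t\in(0,\frac23)$ such that $\rho=2t/(2+t)$ lies in $(\nu,\gamma)$. The function

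$$f(x)=-x-\tfrac12x^2+\tfrac13(2-t)|x|^3\qquad(x\in\mathbf R)$$

is twice continuously differentiable and has compact level sets. Take $x_0=0$, $\epsilon=\frac13$, $\bar\mu=\frac12$, $\eta=1$ and $f_k^{\rm M}=f(x_k)$.

We have $g_0=H_0=-1$. The modification $B_0=1$ satisfies AS2 and gives $d_0=1$. The unit steplength is accepted because $f(1)<-\frac56<-\gamma$, so $x_1=1$. With $\mu_1=\frac12$, we obtain

$$g_1=-t,\qquad g_1^{\rm M}=-\tfrac12(2+t),\qquad B_1=H_1^{\rm M}=1-t>\epsilon.$$

Thus $d_1>0$ and $g_1d_1=\rho\,g_1^{\rm M}d_1<\nu g_1^{\rm M}d_1$, so the safeguard (2.7) is met. But $f$ is convex on $[1,\infty)$, and so, for every $\alpha>0$,

$$f(x_1+\alpha d_1)\ge f(x_1)+\rho\alpha g_1^{\rm M}d_1>f(x_1)+\gamma\alpha g_1^{\rm M}d_1.$$

The linesearch never ends, although $g_1\ne0$. The restriction $\nu\ge\gamma$ in the last assertion of Theorem 3.4 is therefore a necessary correction to the original statement.

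## 5 Conclusion and perspectives

Under the assumptions of Gould et al. (1998), convergence of the infinite sequences generated by their algorithm follows from three short steps: a limiting block shows that the steps vanish, a contraction shows that the gradient errors vanish, and the last rejected steplength shows that the directions vanish.

Lemma 3.3 does not depend on the algorithm. It can replace the backward induction for any method with a continuous objective, bounded iterates in $\mathbf R^n$ and the decrease property (3.3). It does rely on compactness, and it gives no rate of convergence.
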